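# Exact Learning of Sparsely Activated Deep Residual Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of recovering a deep ReLU network from its values on random inputs. For dense random weights, known polynomial-time algorithms either recover a single hidden layer or, at constant depth, give a predictor of constant accuracy. We give a polynomial-time algorithm that recovers every weight of a random residual network of any polynomial depth and width. The main condition is that the biases keep the number of active neurons below about $d^{1/5}$, where $d$ is the dimension of the input and output. One sample of polynomial size gives accuracy $\epsilon$ in time $\mathrm{poly}(d)\log(2/\epsilon)$ for every $\epsilon\in(0,1]$. For a wide range of shapes its size is optimal up to logarithms. The class includes networks that no function with polynomial Lipschitz constant approximates, even to a small constant relative error.

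## 1 Introduction

A residual network adds to its input the contributions of successive layers of neurons. Let the neurons $1,\dots,r$ be divided, in order, into nonempty layers $I_1,\dots,I_L$. On input $x\in\mathbb R^d$, the network sets $z_0=x$ and computes

$$
u_{l-1}=\frac{z_{l-1}}{\|z_{l-1}\|},\qquad h_j=\big(\langle w_j,u_{l-1}\rangle-b_j\big)_+\ \ (j\in I_l),\qquad z_l=z_{l-1}+\sum_{j\in I_l}h_ja_j. \tag{1}
$$

Its output is $f(x)=z_L$. Neuron $j$ has a read vector $w_j$, a bias $b_j$ and a write vector $a_j$, and it is *active* when $h_j>0$. By homogeneity we take $\|a_j\|=1$. This is the architecture of a pre-normalized ReLU transformer with the attention blocks removed. The learner receives pairs $(x_t,f(x_t))$ for $t\in[n]$. It cannot choose the inputs and sees no intermediate state.

Which deep networks can be learned efficiently from such data is a basic open question. Under cryptographic assumptions, two hidden layers are already hard to learn with Gaussian inputs [11], and hardness survives small random perturbations of the weights [15]. Daniely, Srebro and Vardi [15] therefore asked whether *random* networks can be learned efficiently. The best answer we know of is their approximation scheme for constant depth [16]. At superlogarithmic depth, statistical query lower bounds hold for random networks without skip connections [3, 17].

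We answer the question positively, at any polynomial depth, for residual networks in which few neurons are active on each input. Such sparsity is a well-documented feature of trained transformers [21].

### 1.1 Summary of Results

Take the weights dense, independent and isotropic, and set the biases so that each neuron is active with probability $p$. Let $s_0=rp$ be the expected number of active neurons. We show that if $d\le r\le\mathrm{poly}(d)$ and $1\le s_0\le d^{1/5}/\mathrm{polylog}(d)$, then

$$
n=\widetilde O\!\left(\frac1p\Big(d+L+\frac{rs_0^4}{d}\Big)\right)
$$

Gaussian examples suffice to recover the network in polynomial time. The algorithm finds the layer of every neuron and returns every $(a_j,w_j,b_j)$ to any desired accuracy from the same sample. When $L\le d$ and $r=O(d^2/s_0^4)$, the bound is $\widetilde O(d/p)$, and $\Omega(d/p)$ examples are necessary. This regime includes width $4d$ and depth $d^{1/5}$.

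The result follows from a deterministic theorem that applies to any network and sample satisfying explicit conditions.

We also show that depth matters in this class. Suppose $L$ and $s_0$ are both $d^{\Omega(1)}$ and the read vectors have the largest scale we allow. Then the target stays at constant relative distance from all functions with Lipschitz constant $d^{c\log d}$, and from polynomials of that degree. In particular, it is out of reach of constant-depth networks of polynomial size and weights, and of low-degree regression.

Our results use noiseless vector outputs and sparse activations. They do not settle the case of scalar outputs or dense activations.

### 1.2 Related Work

**Recovering the weights of a network:** Bakshi et al. [9] and Ge et al. [19] recover networks with vector output and one hidden layer of at most $d$ neurons. Awasthi et al. [7] treat one wider layer. Goel and Panigrahy [20] use high thresholds, as we do, and recover the lowest layer of a deeper network. Model extraction attacks such as [10] reach deeper layers by choosing their queries. The algorithm of Chen et al. [12] learns deep networks from Gaussian examples, in time exponential in the number of neurons.

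**Learnable deep models:** The scheme of [16] learns random constant-depth networks under any input distribution on the sphere, in time $(\text{size})^{\mathrm{poly}(1/\epsilon)}$ for the ReLU. It rests on low-degree approximation and does not recover weights. Arora et al. [5] learn deep generative models with sparse random connections. Allen-Zhu and Li [4] learn hierarchical networks with quadratic activations and slowly growing depth. Daniely [14] reaches polynomial depth when the labels form a hierarchy, each being a simple function of other labels. In our setting no hidden neuron is a label, and the number of neurons may exceed the number of outputs by any polynomial factor.

**Dictionary learning:** Our first stage uses overlaps between samples, following Arora, Ge and Moitra [6] and Agarwal, Anandkumar and Netrapalli [2]. The second stage uses the analysis of alternating minimization by Agarwal, Anandkumar, Jain and Netrapalli [1]. We take two devices from that work. One is to threshold so that all errors lie in the true support, which gives bounds that hold in every iteration without resampling. The other is to split the least squares error into diagonal and off-diagonal parts. Our decoding step is iterative thresholding, analyzed through coherence as in [22].

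The theorems of [1] assume uniformly random supports and independent values. The semirandom model of [8] also needs independent values. Neither applies here, because each activation is a deterministic function of the input and the earlier activations.

**Residual streams:** The view of $z_L-z_0$ as a sum of vectors written by all layers is standard in interpretability [18], where dictionary learning is used empirically on internal states [13]. Chaotic propagation in wide random networks was described by Poole et al. [23].

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|B\|_\infty$ for the largest magnitude of an entry, $B^j$ for row $j$, $B_t$ for column $t$, and $B^+$ for the pseudoinverse. The vector $v_{-j}$ is $v$ with entry $j$ set to zero. The quantities in (1) on input $x_t$ are $z_{l,t}$, $u_{l,t}$ and $h_{jt}$. The normalization of the zero vector is an arbitrary fixed unit vector. Running times count arithmetic operations, comparisons and square roots on real numbers.

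## 2 Algorithm

Let $M$ be an upper bound on the activations in the sample. Put $y_t=(f(x_t)-x_t)/M$ and $H_{jt}=h_{jt}/M$, and let $Y$ and $A$ have columns $y_t$ and $a_j$. Summing (1) over the layers gives

$$
Y=AH .
$$

The depth has disappeared from this equation. We first compute this sparse factorization to high precision, which reveals the activations of all layers at once. We then rebuild the layers by linear regression.

**Algorithm 1.** The input is the sample, an accuracy $\epsilon\in(0,1]$, and the parameters $M,s,N,\lambda,\gamma$ of Section 3.1. The operator $\mathrm T_\theta$ zeroes all entries of magnitude at most $\theta$.

*Stage 1: initialization.* For each pair of samples $t_1\ne t_2$:

1. Let $T=\{t:\langle y_t,y_{t_1}\rangle\ge\lambda/4\text{ and }\langle y_t,y_{t_2}\rangle\ge\lambda/4\}$.
2. While $T$ contains distinct $t,t'$ with $\langle y_t,y_{t'}\rangle<\lambda^2/128$, delete both.
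3. If $|T|\ge\lambda N/4$, record the normalization of $\sum_{t\in T}y_t$ as a candidate.

The columns of $A(0)$ are a maximal family of candidates at pairwise distance greater than $1/2$.

*Stage 2: alternating minimization.* Let $H(0)=0$, $\tau_k=2^{-k}$ and $\tau_*=\frac14\sqrt{\lambda/s}$. For $k=0,1,\dots$:

4. Set $H(k+1)=\mathrm T_{\tau_k/4}\big(H(k)+A(k)^\top(Y-A(k)H(k))\big)$.
5. If $\tau_{k+1}\le\tau_*$, let $A(k+1)$ be $YH(k+1)^+$ with its columns normalized. Otherwise let $A(k+1)=A(k)$.

Let $(\hat A,\hat H)$ be the first iterate with $\tau_k\le\epsilon\lambda\gamma^4/(32s\sqrt n)$.

*Stage 3: layers.* Let $J=\emptyset$. For $l=1,2,\dots$, until $J$ contains every neuron:

6. Let $\hat u_t$ be the normalization of $\hat z_t=x_t+M\sum_{j\in J}\hat H_{jt}\hat a_j$.
7. For each $j\notin J$, fit $M\hat H_{jt}\approx\langle w,\hat u_t\rangle-b$ by least squares over $\{t:\hat H_{jt}\ne0\}$. If the residual has norm at most $\gamma/2$ and $\|(w,b)\|\le2/\gamma$, place $j$ in layer $l$ with parameters $(\hat a_j,w,b)$.
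8. Add the neurons just placed to $J$.

## 3 Main results and their proofs

We first give a guarantee for a fixed network and sample, and then apply it to random networks.

### 3.1 Assumptions

**(A1) Incoherent write vectors:** $|\langle a_i,a_j\rangle|\le\mu$ for $i\ne j$, and $\|A\|\le\sigma$.

**(A2) Sparse activations:** The entries of $H$ lie in $[0,1]$. Each column has at most $s$ nonzero entries and each row has at most $N$.

**(A3) Weak co-activation:** Any two distinct neurons are both active on at most $\kappa N$ samples, where $1/N\le\kappa\le1$.

**(A4) Conditioning:** $HH^\top\succeq\lambda N I$, where $0<\lambda\le1$.

**(A5) Relation between the parameters:** $s^2(\mu+\sigma\sqrt\kappa)\le2^{-12}\lambda^2$.

For the last assumption, let $G_j=\{t:H_{jt}\ge\sqrt{\lambda/2}\}$, and let $U_{k,j}$ be the matrix with rows $(u_{k,t}^\top,-1)$ for $t\in G_j$.

**(A6) Non-degenerate layers:** There is $\gamma\in(0,1/2]$ such that $M\le1/\gamma$, all $\|(w_j,b_j)\|\le1/\gamma$, and all $\|z_{l,t}\|\ge\gamma$. Moreover, for each $j\in I_l$:

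- (a) $\|U_{l-1,j}v\|\ge\gamma\|v\|$ for all $v\in\mathbb R^{d+1}$;
- (b) for $0\le k<l-1$, the vector $(h_{jt})_{t\in G_j}$ is at distance at least $\gamma$ from the column span of $U_{k,j}$.

None of these assumptions requires independence, or a lower bound on the nonzero activations. Part (a) of (A6) says that the data determine a neuron once its layer is known. Part (b) says that the neuron could not belong to an earlier layer. The margin $\gamma$ enters the running time only through its logarithm, so it may be exponentially small.

### 3.2 Guarantees for a Fixed Network

**Theorem 3.1 (Recovery at any depth).** *Under (A1)–(A6), Algorithm 1 uses $\mathrm{poly}(n,r,d)\log(2s/(\epsilon\lambda\gamma))$ operations and returns exactly $r$ neurons. After relabeling, each is in its correct layer and satisfies*

$$
\|\hat a_j-a_j\|\le\epsilon,\qquad\|(\hat w_j,\hat b_j)-(w_j,b_j)\|\le\epsilon .
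$$

**Remarks:** The sample does not depend on $\epsilon$, and the time is logarithmic in $1/\epsilon$. This is the sense in which recovery is exact. It matters for prediction, because each layer may amplify an error in the weights.

### 3.3 Complete Recovery of Random Networks

Fix a constant $K$, let $d$ be sufficiently large, and put $\Lambda=\lceil\log^2d\rceil$. An event holds *with high probability* (w.h.p.) if it fails with probability $e^{-\Omega(\Lambda)}$. This allows union bounds over polynomially many events. We have not optimized the logarithmic factors.

**(B1) Random weights:** There are $L$ layers of width $m$, and $r=mL$ satisfies $d\le r\le d^K$. The $a_j$ are uniform on the unit sphere and $w_j\sim\mathcal N(0,\alpha^2I)$, all independently, where $1/d\le\alpha\le\log^{-5}d$.

**(B2) Sparsity:** The biases are $b_j=\alpha\beta$. With $p=\mathbb P(\mathcal N(0,1)>\beta)$ and $s_0=rp$, we have $1\le s_0\le d^{1/5}/\log^{10}d$.

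**(B3) Inputs:** The $x_t\sim\mathcal N(0,I/d)$ are independent of each other and of the weights.

**(B4) Sample complexity:** $n\le d^K$ and $np\ge(d+L+rs_0^4/d)\log^{50}d$.

**Theorem 3.2.** *Under (B1)–(B4), assumptions (A1)–(A6) hold w.h.p. with*

$$
\begin{gathered}
M=\alpha\sqrt\Lambda,\quad s=\Lambda s_0,\quad N=16np,\quad\lambda=\Lambda^{-4},\quad\gamma=e^{-\Lambda^2(r+Ld)},\\
\mu=\sqrt{\Lambda/d},\quad\sigma=4\sqrt{r/d},\quad\kappa=15p+\Lambda/N .
\end{gathered}\tag{2}
$$

**Corollary 3.1 (Exact recovery).** *Under (B1)–(B4), the following holds w.h.p. for all $\epsilon\in(0,1]$ simultaneously. In $\mathrm{poly}(d)\log(2/\epsilon)$ operations one can compute a network $\hat f$ with the correct layers and with all parameters within $\epsilon$ of the true ones. It satisfies $\|\hat f(x)-f(x)\|\le\epsilon$ outside a set of inputs of probability $e^{-\Omega(\Lambda)}$.*

The term $d/p$ in the sample size is necessary. Neuron 1 is active on $np$ samples in expectation. If $np\le d/10$, then with probability at least $0.9$ it is active on fewer than $d$ samples, and it is almost surely strictly below threshold on the others. A small change of $w_1$ orthogonal to the active inputs then leaves all the data unchanged.

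The next theorem shows that these targets have no smooth approximation. It is proved in Appendix B.

**Theorem 3.3 (Sensitivity).** *Assume (B1) and (B2) with $\alpha=\log^{-5}d$ and $\min(L,s_0)\ge d^c$, for a constant $c>0$. There are constants $c_1,c_2>0$ such that, with $\Gamma=d^{c_2\log d}$, the following holds w.h.p. over the weights. If $\tilde f$ is $\Gamma$-Lipschitz, or is a polynomial map of degree at most $\Gamma$ with $\mathbb E\|\tilde f(x)\|^2\le d$, then*

$$
\mathbb P_{x\sim\mathcal N(0,I/d)}\big(\|\tilde f(x)-f(x)\|\ge c_1\|f(x)\|\big)\ge1/3 .
$$

### 3.4 Overview of Proof

Call $\tilde H$ *$\tau$-accurate* if $\mathrm{Supp}(\tilde H)\subseteq\mathrm{Supp}(H)$ and $\|\tilde H-H\|_\infty\le\tau$. Call $\tilde A$ *$\tau$-accurate* if its columns are unit vectors with $\|\tilde a_j-a_j\|\le\tau/(16s)$. The first three lemmas assume (A1)–(A5).

A large set of samples in which every pair shares an active neuron must have one neuron in common. The average of such a set points along that neuron's write vector.

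**Lemma 3.1 (Initialization).** *$A(0)$ has $r$ columns and, after permuting them, is $\tau_*$-accurate.*

The two steps of Stage 2 then pass accuracy back and forth.

**Lemma 3.2 (Decoding).** *If $\tilde A$ and $\tilde H$ are $\tau$-accurate and $\tau\le1$, then $\mathrm T_{\tau/4}(\tilde H+\tilde A^\top(Y-\tilde A\tilde H))$ is $\tau/2$-accurate.*

**Lemma 3.3 (Least squares).** *If $\tilde H$ is $\tau$-accurate and $\tau\le\tau_*$, then $Y\tilde H^+$ with normalized columns is $\tau$-accurate.*

The remaining lemmas assume (B1)–(B4) and use the parameters (2). For $j\in I_l$ put $g_{jt}=\langle w_j,u_{l-1,t}\rangle/\alpha$, and call $j$ *firm* on $t$ if $g_{jt}\ge\beta+1/\beta$.

Two inputs that activate a common neuron acquire correlated states, which makes further common activations more likely. We show that this effect does not cascade.

**Lemma 3.4 (Activation pattern).** *W.h.p., (A1)–(A3) hold, and:*

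1. *$1/2\le\|z_{l,t}\|\le d/2$ and $|\langle u_{l,t},u_{l,t'}\rangle|\le\Lambda^{-2}$, for all $l$ and $t\ne t'$;*
2. *every neuron is firm on at least $N/(32\Lambda)$ samples;*
3. *for every $l\ge2$ and $j\in I_l$, there is a sample on which $j$ and some neuron of $I_{l-1}$ are both firm.*

Neither the rows nor the columns of $H$ are independent. However, the normalization in (1) gives a neuron the same conditional mean on every sample, whatever the earlier layers did. The centered rows of $H$ are therefore martingale differences.

**Lemma 3.5 (Conditioning).** *(A4) holds w.h.p.*

Finally, a change of variables shows that the states of each layer are in general position with a singly exponential margin.

**Lemma 3.6 (Non-degeneracy).** *(A6) holds w.h.p.*

The lemmas are proved in Appendix A.

### 3.5 Detailed Proofs of Theorems 3.1 and 3.2

For a unit vector $a$, a vector $v\ne0$ and a scalar $c\ge0$, the triangle inequality gives

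$$
\Big\|\frac v{\|v\|}-a\Big\|\le\frac{2\|v-ca\|}{\|v\|}.\tag{3}
$$

**Proof of Theorem 3.1.** Relabel the neurons as in Lemma 3.1. The matrix $H(0)$ is $1$-accurate, and $A(0)$ is $\tau_k$-accurate whenever $\tau_k\ge\tau_*$. By Lemmas 3.2 and 3.3 and induction, $A(k)$ and $H(k)$ are $\tau_k$-accurate for every $k$. Let $\tau$ be the final value of $\tau_k$. Then $\|\hat a_j-a_j\|\le\epsilon$. Since $\tau<\sqrt{\lambda/2}$, the set $T_j=\{t:\hat H_{jt}\ne0\}$ contains $G_j$. Also, $j$ is active on all of $T_j$.

Suppose round $l$ of Stage 3 begins with $J=I_1\cup\dots\cup I_{l-1}$. Then $\|\hat z_t-z_{l-1,t}\|\le2Ms\tau$, so (3) gives $\|\hat u_t-u_{l-1,t}\|\le4s\tau/\gamma^2$.

Fix $j\notin J$. Let $U$ and $h$ have rows $(u_{l-1,t}^\top,-1)$ and $h_{jt}$ for $t\in T_j$, and let $\hat U,\hat h$ be the estimates used in step 7. Then

$$
\max\big(\|\hat U-U\|,\|\hat h-h\|\big)\le\xi:=4s\sqrt n\,\tau/\gamma^2\le\epsilon\gamma^2/8 .
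$$

If $j\in I_l$, then $\omega=(w_j,b_j)$ satisfies $U\omega=h$. Hence $\|\hat U\omega-\hat h\|\le2\xi/\gamma\le\gamma/4$. By (A6)(a), $\hat U$ has full column rank and least singular value at least $\gamma/2$. The least squares solution $\hat\omega$ therefore satisfies

$$
\|\hat\omega-\omega\|=\|\hat U^+(\hat h-\hat U\omega)\|\le4\xi/\gamma^2\le\epsilon/2,
$$

and it passes both tests.

If $j$ lies in a later layer, then by (A6)(b) every $\omega$ with $\|\omega\|\le2/\gamma$ has $\|\hat U\omega-\hat h\|\ge\gamma-3\xi/\gamma>\gamma/2$. So $j$ is rejected.

Round $l$ thus places exactly $I_l$, and the claim follows by induction. Stage 1, Stage 3 and each iteration of Stage 2 take polynomially many operations. ∎

**Proof of Theorem 3.2.** By Lemmas 3.4–3.6, only (A5) remains. We have $s^2\mu\le\Lambda^{5/2}d^{-1/10}=o(\lambda^2)$, and

$$
s^4\sigma^2\kappa=\frac{240\Lambda^4s_0^5}{d}+\frac{\Lambda^5rs_0^4}{d\,np}=O(\log^{-40}d)=o(\lambda^4).\qquad∎
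$$

**Proof of Corollary 3.1.** Run Algorithm 1 with accuracy $\epsilon'=\epsilon(5md)^{-L}$. Theorems 3.1 and 3.2 give the running time and the parameter bounds.

W.h.p. all $\|(w_j,b_j)\|\le d$. Consider an input whose states all have norm at least $1/2$, and let $e_l$ be the distance between the states of $\hat f$ and $f$ after layer $l$. By (3), each term $h_ja_j$ of layer $l$ is computed with error at most $4d(e_{l-1}+\epsilon')$. Hence $e_l+\epsilon'\le5md\,(e_{l-1}+\epsilon')$, and $e_L\le\epsilon$. By Lemma 3.4(1) and Markov's inequality over the weights, w.h.p. the other inputs have probability $e^{-\Omega(\Lambda)}$. ∎

## 4 Conclusions

Skip connections make the output of a residual network a linear function of all its activations, and sparsity allows that function to be inverted without knowing the weights. We used these two facts to learn random networks of any polynomial depth exactly, including networks with superpolynomial sensitivity to their input. To our knowledge, this is the first polynomial-time recovery of all weights from random examples for dense random ReLU networks of polynomial depth and width.

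Decoding with known write vectors remains possible up to nearly $d$ active neurons, so the exponent $1/5$ is probably not optimal. It would also be valuable to handle noisy or partially observed outputs, and to include attention layers.

## Appendix A: Proofs for network recovery

### A.1 Proofs of main lemmas

Let $S_t$ be the set of neurons active on sample $t$, and let $n_{ij}$ be the number of samples on which both $i$ and $j$ are active. By (A2) and (A3), for every $j$ and every matrix $B$ with $\mathrm{Supp}(B)\subseteq\mathrm{Supp}(H)$,

$$
\sum_{i\ne j}n_{ij}^2\le\kappa N\cdot sN,\qquad\|B\|\le\|B\|_\infty\sqrt{sN}.\tag{4}
$$

The second bound holds because $\|B\|^2$ is at most the product of the largest absolute row sum and the largest absolute column sum.

**Proof of Lemma 3.1.** By (A1), (A2) and (A5),

$$
|\langle y_t,y_{t'}\rangle-\langle H_t,H_{t'}\rangle|\le\eta:=\mu s^2\le2^{-12}\lambda^2 .
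$$

In particular, two samples with inner product above $\eta$ share an active neuron. Since $\sigma\ge1$, we also have $s^2\kappa\le2^{-12}\lambda^2$.

*Every candidate is accurate.* Let $T$ pass step 3. Then $|T|\ge2$, and any two members share a neuron. Fix $t\in T$. Some $j\in S_t$ is active on at least $|T|/s$ members of $T$.

Suppose $j\notin S_{t'}$ for some $t'\in T$. Each of those members also activates a neuron of $S_{t'}$, so $|T|/s\le s\kappa N$. This contradicts $|T|\ge\lambda N/4$. Hence $j$ is active on all of $T$.

Let $\bar h$ be the average of $H_t$ over $T$, and let $\bar y=A\bar h$. For $i\ne j$ we have $\bar h_i\le4\kappa/\lambda$. Since $\|\bar h\|_1\le s$, it follows that $\|\bar y-\bar h_ja_j\|\le2\sigma\sqrt{s\kappa/\lambda}$. Step 2 gives $\|\bar y\|^2\ge(1-1/|T|)\lambda^2/128\ge\lambda^2/256$. By (3) and (A5), the distance from the candidate to $a_j$ is at most

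$$
\frac{64\sigma\sqrt{s\kappa}}{\lambda^{3/2}}\le\frac{\sqrt\lambda}{64s^{3/2}}=\frac{\tau_*}{16s}.
$$

*Every neuron has a candidate.* Fix $j$. By (A4), $\lambda N\le\|H^j\|^2\le|G_j|+\lambda N/2$, so $|G_j|\ge\lambda N/2>s\kappa N$. By (A3) there are therefore distinct $t_1,t_2\in G_j$ with $S_{t_1}\cap S_{t_2}=\{j\}$. For this pair, the set of step 1 contains $G_j$, because $\lambda/2-\eta\ge\lambda/4$.

Call a member of this set *bad* if it activates two neurons of $S_{t_1}\cup S_{t_2}$. There are at most $2s^2\kappa N$ bad members. Any other member $t$ meets both $S_{t_1}$ and $S_{t_2}$ in the same single neuron, which must be $j$. Hence $H_{jt}\ge\lambda/4-\eta\ge\lambda/8$. Two such members have inner product at least $\lambda^2/64-\eta\ge\lambda^2/128$.

Every deletion thus removes a bad member. At least $\lambda N/2-4s^2\kappa N\ge\lambda N/4$ elements of $G_j$ survive, so step 3 records a candidate. Its common neuron is $j$, since $\lambda N/4>\kappa N$.

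Candidates for the same neuron are within $1/32$ of each other, and candidates for different neurons are more than $1$ apart. Exactly one is kept for each neuron. ∎

**Proof of Lemma 3.2.** Consider one column $h$ of $H$ and its estimate $\tilde h$. Before thresholding, the error is

$$
(\tilde A^\top\tilde A-I)(h-\tilde h)+\tilde A^\top(A-\tilde A)h .
$$

The matrix $\tilde A^\top\tilde A-I$ has entries of magnitude at most $\mu+\tau/(8s)$. Also $\|h-\tilde h\|_1\le s\tau$ and $\|(A-\tilde A)h\|\le\tau/16$. Each entry of the error is therefore at most $s\mu\tau+\tau^2/8+\tau/16\le\tau/4$ in magnitude. Thresholding removes all entries outside the support of $h$, and changes each other entry by at most $\tau/4$. ∎

**Proof of Lemma 3.3.** We use the decomposition of [1]. Let $\Delta=\tilde H-H$. By (4), $\|\Delta\|\le\tau\sqrt{sN}\le\frac14\sqrt{\lambda N}$. So $\tilde H$ has full row rank, with least singular value at least $\varsigma=\frac34\sqrt{\lambda N}$. Thus $Y\tilde H^+=A-A\Delta\tilde H^+$. Column $j$ of this matrix is

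$$
(1-v_j)a_j-Av_{-j},\qquad v=\Delta\tilde H^+e_j,
$$

and $|v_j|\le\|\Delta\|/\varsigma\le1/3$.

To bound $v_{-j}$, let $q=\tilde H^\top e_j$ and $o=(\tilde Hq)_{-j}$. Then $\tilde Hq=\|q\|^2e_j+o$ and $\tilde H^+\tilde Hq=q$, so

$$
v=\frac{\Delta q-\Delta\tilde H^+o}{\|q\|^2}.
$$

Both $\Delta$ and $\tilde H$ are supported in $\mathrm{Supp}(H)$, and $\|\tilde H\|_\infty\le5/4$. The first bound in (4) gives $\|(\Delta q)_{-j}\|\le\frac54\tau N\sqrt{s\kappa}$ and $\|o\|\le\frac{25}{16}N\sqrt{s\kappa}$. Since $\|q\|\ge\varsigma$,

$$
\|v_{-j}\|\le\frac{\tau N\sqrt{s\kappa}}{\varsigma^2}\Big(\frac54+\frac{25}{16}\cdot\frac{\sqrt{sN}}{\varsigma}\Big)\le\frac{6s\sqrt\kappa}{\lambda^{3/2}}\,\tau .
$$

By (A5), $\|Av_{-j}\|\le\tau/(64s)$. The column has norm at least $1/2$, and (3) bounds its error after normalization by $\tau/(16s)$. ∎

We now turn to the random model. Here $\log d\le\beta^2\le2K\log d$, so $\beta^2=o(\Lambda)$. Also $M=o(1)$. For a standard Gaussian $g$, the usual tail estimates give, uniformly for bounded $c$,

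$$
p=(1+o(1))\frac{e^{-\beta^2/2}}{\beta\sqrt{2\pi}},\qquad\mathbb P(g>\beta+c/\beta)=(e^{-c}+o(1))p,\qquad\mathbb E(g-\beta)_+^2\le\frac{2p}{\beta^2}.\tag{5}
$$

Let $\mathcal F_j$ be generated by the inputs, the matrix $A$, and $w_1,\dots,w_j$. For $j\in I_l$, conditionally on $\mathcal F_{j-1}$, the vector $(g_{jt})_t$ is centered Gaussian with covariance $R_j(t,t')=\langle u_{l-1,t},u_{l-1,t'}\rangle$. In particular, for fixed $t$ the variables $g_{1t},\dots,g_{rt}$ are independent standard Gaussians.

Note that $H_{jt}=(g_{jt}-\beta)_+/\sqrt\Lambda$. If $j$ is firm on $t$, then $H_{jt}\ge1/\Lambda$ and $t\in G_j$.

**Proof of Lemma 3.4.** Let $X$ have columns $x_t$. Standard concentration bounds [25] give the following w.h.p.:

- Distinct vectors among the $a_j$ and $x_t$ have inner product at most $\mu$ in magnitude.
- $\|x_t\|^2\in[0.9,1.1]$ for all $t$, $\|A\|\le\sigma$, and $\|X\|\le4\sqrt{n/d}$.
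- All $g_{jt}\le\sqrt\Lambda$, and each sample activates at most $s=\Lambda s_0$ neurons.

Expand $\langle z_{l,t},z_{l,t'}\rangle$ using (1). The terms involving two distinct vectors contribute at most $\mu(1+s)^2\le d^{-1/11}$ in total. Taking $t=t'$ gives the norm bounds in part 1. If $t\ne t'$ and at most $\Lambda$ neurons of the first $l$ layers are active on both, then

$$
|\langle u_{l,t},u_{l,t'}\rangle|\le4(d^{-1/11}+M^2\Lambda)\le\Lambda^{-2}.\tag{6}
$$

Fix $t\ne t'$. Let $\chi_j$ indicate that $j$ is active on both samples and that $|R_j(t,t')|\le\Lambda^{-2}$. By Lemma A.1(a), $\mathbb E[\chi_j\mid\mathcal F_{j-1}]\le4p^2$. Hence

$$
\mathbb P\Big(\sum_j\chi_j\ge\Lambda\Big)\le\binom r\Lambda(4p^2)^\Lambda\le(4s_0^2/r)^\Lambda .
$$

Outside this event, (6) follows for every $l$ by induction. Indeed, if it holds for all indices below $l$, then $\sum_j\chi_j$ counts every common activation in the first $l$ layers. This proves part 1.

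We may now apply Lemma A.1 to $(g_{jt})_t$ conditionally on $\mathcal F_{j-1}$, with any $\mathcal F_{j-1}$-measurable set $T$. Its hypothesis on $R_j$ is $\mathcal F_{j-1}$-measurable and holds w.h.p.

Part (b) with $T=[n]$ bounds each row support by $\Lambda+15np\le N$. With $T$ the support of an earlier row $i$, it gives $n_{ij}\le\Lambda+15pN=\kappa N$. This completes (A2) and (A3).

For part 2, split $[n]$ into at least $np/(2\Lambda)=N/(32\Lambda)$ groups of size at least $\Lambda/p$, and apply Lemma A.1(c) to each.

For part 3, let $T$ be the set of samples on which some neuron of $I_{l-1}$ is firm. By part 2, (A2) and (B4),

$$
|T|\ge\frac{m\,np}{2\Lambda s}=\frac{n}{2\Lambda^2L}\ge\frac\Lambda p .
$$

Lemma A.1(c) applies again. ∎

**Proof of Lemma 3.5.** Let $P$ be the projection of $\mathbb R^n$ orthogonal to the all-ones vector, and let $\bar H=HP$. Write

$$
HH^\top\succeq\bar H\bar H^\top=D+C+C^\top,
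$$

with $D$ diagonal and $C$ strictly lower triangular. By Cauchy–Schwarz and Lemma 3.4, w.h.p.

$$
D_{jj}\ge(1-N/n)\|H^j\|^2\ge N/(64\Lambda^3).
$$

It therefore suffices to prove $\|C\|\le N/\Lambda^4$. Let $c_j\in\mathbb R^r$ be row $j$ of $C$, so that $\|C\|^2=\|\sum_jc_jc_j^\top\|$. We verify the two hypotheses of Lemma A.2 on the events established in the proof of Lemma 3.4.

First, $|C_{ji}|\le n_{ij}+N^2/n$. By (4),

$$
\|c_j\|\le N\sqrt{s\kappa}+16N\sqrt{s_0p}\le2N\sqrt{s\kappa}.
$$

Second, $c_j=\bar H_{<j}(H^j)^\top$, where $\bar H_{<j}$ is $\bar H$ with rows $j,\dots,r$ set to zero. Given $\mathcal F_{j-1}$, the mean of $H^j$ is a multiple of the all-ones vector, which $\bar H_{<j}$ annihilates. Let $\Sigma_j$ be the conditional covariance of $H^j$. Then

$$
\big\|\mathbb E[c_jc_j^\top\mid\mathcal F_{j-1}]\big\|=\|\bar H_{<j}\Sigma_j\bar H_{<j}^\top\|\le sN\|\Sigma_j\| .
$$

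Let $\phi(\rho)$ be the covariance of $(g-\beta)_+$ and $(g'-\beta)_+$ for standard Gaussians with correlation $\rho$. Then $\Lambda\Sigma_j(t,t')=\phi(R_j(t,t'))$. Differentiating the Gaussian density in $\rho$ (Price's formula) gives

$$
\phi'(\rho)=\mathbb P(g>\beta,\ g'>\beta),\qquad\phi''(\rho)=\frac{e^{-\beta^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}} .
$$

Thus $\phi(0)=0$ and $\phi'(0)=p^2$. By (5), $\phi(1)\le p$, and $0\le\phi''(\rho)\le\Lambda p^2$ for $|\rho|\le\Lambda^{-2}$. Consequently

$$
\Lambda\Sigma_j=p^2R_j+(\phi(1)-p^2)I+Q,\qquad|Q(t,t')|\le\tfrac12\Lambda p^2R_j(t,t')^2 .
$$

Since $R_j$ is a Gram matrix of unit vectors, $\sum_{t'}R_j(t,t')^2\le\|R_j\|$. Bounding $\|Q\|$ by its largest absolute row sum gives $\|\Sigma_j\|\le p+p^2\|R_j\|$.

By (4), the matrix of states of any layer has norm at most $\|X\|+M\sigma\sqrt{sN}\le20s\sqrt{n/d}$. Normalizing its columns at most doubles this norm, so $\|R_j\|\le1600s^2n/d$. As $N\ge d$, we obtain $\|\Sigma_j\|\le101ps^2N/d$.

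Lemma A.2 now applies with $R=4s\kappa N^2$ and $V=101s^4N^2/d$. It gives, w.h.p.,

$$
\|C\|^2\le N^2\big(202s^4/d+4\Lambda s\kappa\big)\le N^2d^{-1/6}.\qquad∎
$$

**Proof of Lemma 3.6.** The norm bounds in (A6) hold w.h.p. by Lemma 3.4 and Gaussian concentration. Let $\gamma_0$ be as in Lemma A.3. Since $|G_j|\ge N/(32\Lambda)\ge d+1$ and $\gamma\le\gamma_0$, that lemma gives (A6)(a).

For (A6)(b), let $j\in I_l$ and $k\le l-2$. By Lemma 3.4(3), there are $i\in I_{l-1}$ and $t_0\in G_j$ with $i$ firm on $t_0$. Since $|G_j|-\kappa N\ge d+1$, there is a set $T\subseteq G_j$ of size $d+2$, containing $t_0$, such that $i$ is inactive on $T\setminus\{t_0\}$. These choices depend on the data, so we take a union bound over all $e^{O(\Lambda d)}$ tuples $(j,k,i,T,t_0)$.

Fix a tuple. Choose a unit vector $\psi\in\mathbb R^T$, as a function of $(u_{k,t})_{t\in T}$, such that $\sum_t\psi_t(u_{k,t},-1)=0$. On the event of Lemma A.3 we have $\gamma_0\|\psi_{-t_0}\|\le\sqrt2|\psi_{t_0}|$, and so $|\psi_{t_0}|\ge\gamma_0/2$.

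Put $v=\sum_t\psi_tu_{l-1,t}$. If $T\subseteq G_j$, then $\psi$, extended by zeros, is orthogonal to the columns of $U_{k,j}$. Since $\sum_t\psi_t=0$, the distance in (A6)(b) is then at least

$$
\Big|\sum_t\psi_th_{jt}\Big|=|\langle w_j,v\rangle| .
$$

Condition on the inputs and on all weights of the first $l-1$ layers except $a_i$. This fixes $\psi$, the activations $h_{it}$, and $z'=z_{l-1,t_0}-h_{it_0}a_i$. We need only consider outcomes in which

$$
|\psi_{t_0}|\ge\gamma_0/2,\qquad\alpha/\beta\le h_{it_0}\le1,\qquad\|z'\|\le d,\qquad h_{it}=0\ \text{ for }t\in T\setminus\{t_0\}.
$$

In these outcomes $v'=v-\psi_{t_0}u_{l-1,t_0}$ is also fixed. For a unit vector $e$ orthogonal to $z'$ and $v'$,

$$
\|v\|\ge|\langle e,v\rangle|\ge\frac{\gamma_0\alpha}{2\beta(d+1)}|\langle e,a_i\rangle| .
$$

The variable $\langle e,a_i\rangle$ has density at most $\sqrt d$, and $w_j$ is independent of $v$. Hence, except with probability $3\sqrt d\,\delta$,

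$$
|\langle w_j,v\rangle|\ge\frac{\gamma_0\alpha^2\delta^2}{2\beta(d+1)} .
$$

A choice $\delta=e^{-O(\Lambda d)}$ pays for the union bound and leaves the right side above $\gamma$. ∎

### A.2 Main Technical Lemmas

The first lemma says that nearly orthogonal states cross a high threshold almost independently. A similar density comparison appears in [17].

**Lemma A.1.** *Let $(g_t)_{t\in T}$ be centered Gaussian, with unit variances and correlations at most $\Lambda^{-2}$ in magnitude.*

- *(a) Any $k\le\Lambda$ given coordinates all exceed $\beta$ with probability at most $(2p)^k$.*
- *(b) W.h.p., at most $\Lambda+15p|T|$ coordinates exceed $\beta$.*
- *(c) If $|T|\ge\Lambda/p$, then w.h.p. some coordinate exceeds $\beta+1/\beta$.*

**Proof.** (a) The covariance of the $k$ coordinates has eigenvalues in $[1-1/\Lambda,1+1/\Lambda]$. Their density is thus at most $\big(\frac{\Lambda+1}{\Lambda-1}\big)^{k/2}$ times that of $\mathcal N(0,(1+1/\Lambda)I)$. Under the latter law the coordinates are independent. Each exceeds $\beta$ with probability $(1+o(1))p$, by (5) and $\beta^2=o(\Lambda)$.

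(b) Let $Z$ be the count. By (a), $\mathbb E\binom Z\Lambda\le(2ep|T|/\Lambda)^\Lambda$. If $Z\ge\Lambda$, then $\binom Z\Lambda\ge(Z/\Lambda)^\Lambda$. Markov's inequality bounds the failure probability by $(2e/15)^\Lambda\le e^{-\Lambda}$.

(c) Slepian's inequality [25] states that increasing the correlations of a centered Gaussian vector, with its variances fixed, makes its maximum stochastically smaller. We may therefore take $g_t=\Lambda^{-1}\xi_0+\sqrt{1-\Lambda^{-2}}\,\xi_t$, where the $\xi$'s are independent standard Gaussians. W.h.p. $\Lambda^{-1}|\xi_0|\le\Lambda^{-1/2}=o(1/\beta)$. It then suffices that some $\xi_t$ exceeds $\beta+2/\beta$. By (5), this fails with probability at most $(1-p/8)^{|T|}\le e^{-\Lambda/8}$. ∎

We next recall the matrix Freedman inequality [24, Theorem 1.2]. Let $D_1,D_2,\dots$ be finitely many symmetric $r\times r$ martingale differences. Suppose that almost surely $\lambda_{\max}(D_j)\le R$ and $\|\sum_j\mathbb E[D_j^2\mid\mathcal F_{j-1}]\|\le W$. Then, for $v>0$,

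$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_jD_j\Big)\ge v\Big)\le r\exp\Big(-\frac{v^2/2}{W+Rv/3}\Big).
$$

**Lemma A.2.** *Let $c_j\in\mathbb R^r$ be $\mathcal F_j$-measurable for $j\in[r]$. Suppose that w.h.p., for all $j$, $\|c_j\|^2\le R$ and $\|\mathbb E[c_jc_j^\top\mid\mathcal F_{j-1}]\|\le V/r$. Then w.h.p. $\|\sum_jc_jc_j^\top\|\le2V+\Lambda R$.*

**Proof.** Let $B_j=c_jc_j^\top$ if both bounds hold for the index $j$, and let $B_j=0$ otherwise. W.h.p. this changes no term. The second bound is an $\mathcal F_{j-1}$-measurable event, so $\|\sum_j\mathbb E[B_j\mid\mathcal F_{j-1}]\|\le V$ almost surely. Since $B_j^2\preceq RB_j$, Freedman's inequality applies to $D_j=B_j-\mathbb E[B_j\mid\mathcal F_{j-1}]$ with $W=RV$. Taking $v=V+\Lambda R$ gives failure probability at most $re^{-3\Lambda/8}$. ∎

**Lemma A.3 (General position).** *There is $\gamma_0=e^{-O(\Lambda(r+Ld))}\le1$ such that the following holds w.h.p. For every $l\in\{0,\dots,L\}$ and every set of $d+1$ samples, the matrix with rows $(u_{l,t}^\top,-1)$ has least singular value at least $\gamma_0$.*

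**Proof.** Where its active set is $S\subseteq I_l$, layer $l$ agrees with the smooth map

$$
\Phi_S(z)=z+\sum_{j\in S}\Big(\frac{\langle w_j,z\rangle}{\|z\|}-b_j\Big)a_j .
$$

Its Jacobian is $I+\|z\|^{-1}\sum_{j\in S}a_j(w_j^\perp)^\top$, where $w_j^\perp$ is the component of $w_j$ orthogonal to $z$. Call an input *regular* if all its states have norm in $[1/2,d]$, and the Jacobian of each layer along its trajectory has determinant at least $e^{-\Lambda m}$ in magnitude.

*All samples are regular w.h.p.* Fix a sample and a layer. Condition on the input, on $A$, on the earlier layers, and on this layer's preactivations for the sample. This fixes $z$ and $S$, while the $w_j^\perp$ remain independent centered Gaussians.

Add the rank-one terms to $I$ one at a time. The determinant is affine in each $w_j^\perp$, so each new value is conditionally Gaussian with mean equal to the previous value. A Gaussian with mean $c\ne0$ and any variance has density at most $1/(2|c|)$ on $[-|c|/2,|c|/2]$. Its magnitude is therefore below $e^{-\Lambda}|c|$ with probability at most $e^{-\Lambda}$. A union bound and Lemma 3.4(1) prove the claim.

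*Regular inputs do not concentrate.* Now fix the weights. With $\varrho=\|z\|$, the equation $\Phi_S(z)=z'$ becomes the system

$$
\varrho(z-z')+\sum_{j\in S}(\langle w_j,z\rangle-b_j\varrho)a_j=0,\qquad\varrho^2-\|z\|^2=0 .
$$

These are $d+1$ quadratic equations in $(z,\varrho)$. Eliminating $\varrho$ through the last equation shows that a nonsingular solution of $\Phi_S(z)=z'$ gives a nonsingular solution of the system. By Bézout's theorem there are at most $2^{d+1}$ of these.

There are $2^m$ choices of $S$. By the area formula, taking the preimage under one layer, among points satisfying the determinant bound, multiplies volume by at most $2^{m+d+1}e^{\Lambda m}$. The input density is at most $d^{d/2}$. So for every measurable set $E$,

$$
\mathbb P_x\big(x\text{ is regular and }z_l(x)\in E\big)\le e^{O(\Lambda(r+Ld))}\,\mathrm{vol}(E).\tag{7}
$$

For a unit vector $v=(v',c)\in\mathbb R^{d+1}$ and $\delta\le1/2$, take

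$$
E=\big\{z:0<\|z\|\le d,\ |\langle v',z/\|z\|\rangle-c|\le\delta\big\}.
$$

This set is empty if $\|v'\|\le1/5$. Otherwise it has volume at most $10\sqrt d\,\delta\,(2d)^d$.

Given a sample $t$ and $d$ other samples, choose $v$ orthogonal to the rows of the others and apply (7) to $x_t$. There are at most $(L+1)n^{d+1}$ such choices of layer and samples. Thus, for some $\delta=e^{-O(\Lambda(r+Ld))}$, w.h.p. every row is at distance at least $\delta$ from the span of any $d$ other rows of the same layer. The lemma follows with $\gamma_0=\delta/\sqrt{d+1}$. ∎

## Appendix B: Proof of Theorem 3.3

Let $\delta=1/\Gamma$ and $x'=\sqrt{1-\delta^2}\,x+\delta\tilde x$, where $x,\tilde x\sim\mathcal N(0,I/d)$ are independent. Primes denote quantities computed on $x'$, and $\mathcal F_j$ now refers to these two inputs. Put $\nu=\alpha^2/\beta^2$ and $j_0=\lceil rd^{-c/2}\rceil$. We show that $f(x)$ and $f(x')$ are far apart.

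*Geometry of the two trajectories.* W.h.p. at most $2s$ neurons are active on either input, and all activations are at most $M=o(1)$. Also w.h.p., the write vectors together with an orthonormal basis of $\mathrm{span}(x,x')$ have pairwise inner products at most $\mu$ in magnitude. Hence $\langle z_l,z_l'\rangle>0$. By Gershgorin's theorem, uniformly in $l$ and in scalars $\zeta,\zeta'$,

$$
\|\zeta z_l+\zeta'z_l'\|^2=(1+o(1))\Big(\|\zeta x+\zeta'x'\|^2+\sum_{i\le lm}(\zeta h_i+\zeta'h_i')^2\Big).\tag{8}
$$

By (5), $\mathbb Eh_i^2\le2\nu p$. Moreover $\nu pj_0\ge d^{c/3}$. A Chernoff bound for the independent variables $\min(h_i^2,M^2)$, and likewise for $x'$, gives w.h.p.

$$
\|z_l\|^2,\ \|z_l'\|^2\le3\nu pj\qquad\text{whenever }\max(j_0,lm)\le j\le r.\tag{9}
$$

Define

$$
E_j=\min_\zeta\Big(\|x'-\zeta x\|^2+\sum_{i\le j}(h_i'-\zeta h_i)^2\Big),
$$

and let $\zeta_j$ be the minimizer. W.h.p. $E_0\ge\delta^2/2$. With $W=\|x\|^2+\sum_{i<j}h_i^2$, completing the square gives

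$$
E_j-E_{j-1}=\frac W{W+h_j^2}(h_j'-\zeta_{j-1}h_j)^2\ge\tfrac12(h_j'-\zeta_{j-1}h_j)^2.\tag{10}
$$

*Expanding neurons.* Let $\theta_j$ be the angle between the two states read by neuron $j$. Call $j$ *expanding* if

$$
|h_j'-\zeta_{j-1}h_j|\ge\alpha\min(\sin\theta_j,1/\beta)
$$

or if $\theta_j>\pi/2$. W.h.p. the latter never occurs. We claim that $j$ is expanding with probability at least $c_0p$ given $\mathcal F_{j-1}$, for an absolute constant $c_0>0$.

Assume $\theta=\theta_j\le\pi/2$, and let $g,g'$ be the two standardized preactivations. They have correlation $\cos\theta$.

- Suppose $\sin\theta\ge1/\beta$. Write $g=g'\cos\theta+\xi\sin\theta$ with $\xi$ an independent standard Gaussian. By (5), the event that $g'\in[\beta+1/\beta,\beta+2/\beta]$ and $\xi\le-2$ has probability $\Omega(p)$. On this event $h_j=0$ and $h_j'\ge\alpha/\beta$.
- Suppose $\sin\theta<1/\beta$. Write $g'=g\cos\theta+\xi\sin\theta$. With probability $\Omega(p)$ we have $g\ge\beta+2/\beta$, and then $g\cos\theta\ge\beta$. For such $g$ and for $\xi\ge0$, the quantity $h_j'-\zeta_{j-1}h_j$ is affine in $\xi$ with slope $\alpha\sin\theta$. Its magnitude is therefore at least $\alpha\sin\theta$ throughout one of the intervals $[0,1]$ and $[3,4]$.

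This proves the claim.

*Growth.* Let $a=96/(c_0\beta^2)=o(1)$ and $j_{k+1}=\lceil(1+a)j_k\rceil$, for as long as $j_{k+1}\le r$. Since $m\le rd^{-c}$, the interval $(j_k+m,j_{k+1}]$ has length at least $aj_k/2$. By the claim and a Chernoff bound, w.h.p. it contains at least $c_0apj_k/4$ expanding neurons.

Each of them reads states that include all neurons up to $j_k$. By (8) and (9), it has $\sin^2\theta_j\ge E_{j_k}/(12\nu pj_k)$. Summing (10) over these neurons gives

$$
E_{j_{k+1}}\ge E_{j_k}+\min(E_{j_k},B_k),\qquad B_k=c_0a\nu pj_k/8 .
$$

Since $B_{k+1}\le2B_k$, induction gives $E_{j_k}\ge\min(2^kE_0,B_k/2)$.

If $j_k\ge r/2$, then $k\ge c_3\log^2d$ for a constant $c_3>0$, because $\beta^2\ge\log d$. Take $c_2=c_3/4$. For these $k$ we have $2^kE_0\ge d\ge B_k$, so each further step adds at least $B_k/2$. Over these steps $\sum_kaj_k\ge r/3$, and hence $E_r\ge c_0\nu s_0/48$. By (8) and (9), w.h.p.

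$$
\|f(x)-f(x')\|^2\ge\frac{c_0\nu s_0}{50},\qquad\|f(x)\|^2,\ \|f(x')\|^2\le3\nu s_0,\qquad\|x-x'\|\le2\delta.\tag{11}
$$

*Conclusion.* By Markov's inequality, w.h.p. over the weights, (11) holds with probability $1-o(1)$ over $(x,x')$. Fix such weights.

If $\tilde f$ is $\Gamma$-Lipschitz, then $\|\tilde f(x)-\tilde f(x')\|\le2$ on the event (11). If $\tilde f$ is a polynomial as in the theorem, its Hermite expansion gives

$$
\mathbb E\|\tilde f(x)-\tilde f(x')\|^2\le2\Gamma\delta^2\,\mathbb E\|\tilde f(x)\|^2=o(1),
$$

so the same bound holds with probability $1-o(1)$.

Since $\nu s_0\to\infty$, with probability $1-o(1)$ the relative error of $\tilde f$ is at least a constant $c_1>0$ at one of $x$ and $x'$. The two inputs have the same distribution, so this happens at $x$ with probability at least $1/2-o(1)\ge1/3$. ∎
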